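\documentclass[12pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Trends from nowhere]{Trends from nowhere: How far heteroscedasticity can distort a rank test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A series measured with changing precision can appear to have a trend when it has none. Evans, Rivest and Stark connected this with the tendency of the most variable observations to take the extreme ranks, and left the size of the effect undetermined. We determine it for $n$ independent, continuous observations that are symmetric about a common point. For each $n$, Spearman's coefficient has an explicit least favorable distribution in the convex order. As $n\to\infty$, its variance lies between $3/10$ and $9/5$ times the nominal value. If the magnitudes of the observations are stochastically ordered in time, the range is from $63-216\log(4/3)\approx 0.86$ to $9/5$. These constants are sharp. In the worst case a nominal $5\%$ test rejects with limiting probability $14.4\%$.

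Our main result is a lower bound showing that rescoring the ranks cannot help. Consider the tests that correlate the time index with a fixed monotone, square-integrable function of the normalized ranks and use permutation critical values. Every such test other than Spearman's has a strictly larger worst-case asymptotic level. The examples that show this are Gaussian, with variances that fall and then rise.
\end{abstract}

\maketitle

\section{Introduction}

When a fixed quantity is measured once a year with instruments that keep improving, the highest and lowest readings both tend to come early. The readings are not exchangeable, and a rank test can report a trend more often than its nominal level allows. Walther \cite{Wal97,Wal99} raised an objection of this kind to reported correlations between solar neutrinos and sunspots.

Evans, Rivest and Stark \cite{ERS} proved that, among independent symmetric variables with stochastically ordered magnitudes, the most variable is the most likely to be extreme. In their Subsection~5.2 they apply this to Spearman's rank correlation $r_S$. They discuss examples with three and four observations, suggest that ordered dispersion should make $r_S$ more extreme, and note that their results do not say by how much.

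The question can be pictured as a contest. Equally skilled competitors perform in turn, and a spectator looks for an advantage in going early or late. An organizer who wants to mislead the spectator cannot alter anyone's skill, but can decide how much risk each competitor takes. If the field is large and the spectator uses Spearman's test at the $5\%$ level, the organizer's best strategy succeeds about $14.4\%$ of the time. The spectator might try awarding points for finishing places on some other monotone scale. We show that this always helps the organizer.

To state the results we need some notation. A \emph{symmetric series} is a vector $(Z_1,\ldots,Z_n)$ of independent random variables whose distributions are continuous and symmetric about a common point. We take that point to be $0$. The series is \emph{ordered} if $|Z_i|$ stochastically dominates $|Z_j|$ for $i<j$, as in \cite{ERS}. Let $R_i$ be the rank of $Z_i$, and put
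\[
X_i:=2R_i-n-1=\sum_j \sgn(Z_i-Z_j),
\qquad
u_i:=\frac1n\Bigl(i-\frac{n+1}{2}\Bigr).
\]
A \emph{score function} is a nondecreasing, nonconstant, square-integrable function $J:(-1,1)\to\bR$. At a jump, its value is by convention the average of its one-sided limits. The corresponding statistic is
\[
T_J:=\sum_{i=1}^n u_i\,J\Bigl(\frac{X_i}{n+1}\Bigr).
\]
The choice $J(x)=x$ gives $T_J=(n-1)r_S/6$. Other choices give the normal scores, median and Savage tests.

If the ranks form a uniform random permutation, then $T_J/\sqrt n$ converges in distribution to $N(0,\tau_J^2)$, where $\tau_J^2:=\frac1{12}\Var J(\xi)$ and $\xi$ is uniform on $(-1,1)$; see \cite[Chapter~V]{HS}. Fix $\alpha\in(0,1)$ and define $z$ by $2\Phi(-z)=\alpha$, where $\Phi$ is the standard Gaussian distribution function. The test rejects when $|T_J|>z\tau_J\sqrt n$. Using exact permutation critical values would change none of the limits below. Let $\alpha_n(J)$ be the supremum of the rejection probability over symmetric series of length $n$.

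Three questions arise.
\begin{enumerate}
\item How far can Spearman's test be distorted?
\item Can another score function reduce the worst distortion?
\item Does ordered dispersion always make the test reject too often?
\end{enumerate}

The closest earlier work concerns two samples. Birnbaum and Klose \cite{BK} bounded the variance of the Mann--Whitney statistic, and Pratt \cite{Pratt} found the limiting levels of several tests when the samples differ in scale. For general independent observations, H\'ajek \cite{Haj} proved asymptotic normality of linear rank statistics by projecting them onto sums of independent variables, and Dupa\v{c} and H\'ajek \cite{DH} treated discontinuous scores. That theory describes the variance in a given model. H\'ajek's variance inequality bounds the limiting inflation of the variance of $T_J$ by a factor of $63$. To our knowledge, neither the sharp factor for Spearman's test nor the best score function has been found before.

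We borrow the device of conditioning on the magnitudes, and comparing the resulting sums of random signs, from work of Efron \cite{Efron} and Eaton \cite{Eaton} on Student's statistic.

\emph{We show that the worst limiting inflation of the variance of Spearman's coefficient over symmetric series is exactly $9/5$, and that every score function that is not affine does strictly worse.}

Section~\ref{S:spearman} answers the first question and Section~\ref{S:main} the second. Section~\ref{S:ordered} finds all the limit distributions of $\sqrt n\,r_S$, with and without the ordering hypothesis, and answers the third question in the negative. Section~\ref{S:applications} treats some familiar tests and very small $p$-values. Appendix~A proves a limit theorem used in Section~\ref{S:main}. Appendix~B shows that the distortion can be removed asymptotically by leaving the class of statistics $T_J$.

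\section{Motivating example: Spearman's coefficient}
\label{S:spearman}

Define the \emph{magnitude order} $\pi$ by $|Z_{\pi(1)}|<\cdots<|Z_{\pi(n)}|$, and let $\epsilon_k:=\sgn Z_{\pi(k)}$. The $\epsilon_k$ are independent fair signs, independent of $\pi$. A comparison between two observations is settled by the sign of the one with the larger magnitude. Hence
\begin{equation}\label{E:rank}
X_{\pi(k)}=(k-1)\epsilon_k-H_k,
\qquad H_k:=\sum_{j>k}\epsilon_j .
\end{equation}
Put $N:=\binom{n+1}{3}=\sum_{i<j}(j-i)$. Since
\[
Nr_S=\sum_i iX_i=\sum_{i<j}(j-i)\sgn(Z_j-Z_i),
\]
we also have
\begin{equation}\label{E:signs}
r_S=\frac1N\sum_{k=1}^n b_k\epsilon_k,
\qquad b_k:=\sum_{j<k}\bigl(\pi(k)-\pi(j)\bigr).
\end{equation}

Any prescribed order $\pi$ can be imposed with Gaussian variables. Let $Z_{\pi(k)}$ have mean $0$ and standard deviation $L^k$. Each consecutive pair of magnitudes is out of order with probability at most $1/L$, so the magnitude order is $\pi$ with probability at least $1-n/L$. When $L=n^2$ we call this the \emph{Gaussian series for $\pi$}.

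Call $\pi$ a \emph{valley order} if every set $\{\pi(1),\ldots,\pi(k)\}$ is an interval of integers. The variances of its Gaussian series fall and then rise, with either part possibly empty. For every valley order, $|b_k|=\binom k2$.

\begin{proposition}\label{P:convex}
Let $r^*:=N^{-1}\sum_{k=1}^n\binom k2\epsilon_k$. For every symmetric series of length $n\ge2$ and every convex $\psi:\bR\to\bR$,
\[
\bE\psi(r_S)\le\bE\psi(r^*).
\]
In particular,
\[
\Var r_S\le\frac{3(3n^2-2)}{5(n^3-n)}.
\]
For each $n$, ordered Gaussian series come arbitrarily close to equality.
\end{proposition}

\begin{proof}
Let $A\subseteq\{1,\ldots,n\}$ have $\ell$ elements. The sum $\sum_{k\in A}|b_k|$ is at most the sum of $|i-j|$ over the pairs $\{i,j\}$ that meet $\pi(A)$. The remaining pairs are formed from $n-\ell$ distinct integers, so their distances add up to at least $\binom{n-\ell+1}{3}$. Therefore
\[
\sum_{k\in A}|b_k|\le\binom{n+1}{3}-\binom{n-\ell+1}{3}
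=\sum_{k>n-\ell}\binom k2 .
\]
Given $x\in\bR^n$, let $x_1^*\le\cdots\le x_n^*$ be the absolute values of its coordinates. Summation by parts now gives $\sum_kx_kb_k\le\sum_kx_k^*\binom k2$. By the separating hyperplane theorem, $b$ is a convex combination of vectors obtained from $\bigl(\binom k2\bigr)_{k\le n}$ by permuting coordinates and changing signs. The function $b\mapsto\bE\psi(N^{-1}\sum_kb_k\epsilon_k)$ is convex and invariant under these operations. This proves the inequality conditionally on $\pi$, and hence unconditionally.

The variance bound follows from $\sum_{k\le n}\binom k2^2=(n^3-n)(3n^2-2)/60$. For sharpness, take $\pi=(n,\ldots,1)$ and let $L\to\infty$.
\end{proof}

\begin{remark}
When $n=3$, $r^*$ is uniform on $\{\pm\frac12,\pm1\}$. This is the distribution in the example of three workers in \cite{ERS}, which is thus extremal.
\end{remark}

Write $\lambda_n:=n\Var r_S$. For identically distributed observations, $\lambda_n=n/(n-1)$. Proposition~\ref{P:convex} shows that $\limsup\lambda_n\le9/5$ always.

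\begin{proposition}\label{P:clt}
Along any sequence of symmetric series for which $n\to\infty$ and $\lambda_n\to\lambda$, the conditional variance $\Lambda:=nN^{-2}\sum_kb_k^2$ converges to $\lambda$ in probability, and $\sqrt n\,r_S$ converges in distribution to $N(0,\lambda)$.
\end{proposition}

\begin{proof}
We have $\bE\Lambda=\lambda_n$ and $b_k=B_{\pi(k)}$, where
\begin{equation}\label{E:B}
B_i:=\sum_j(i-j)\mathbf 1\{|Z_j|<|Z_i|\},\qquad |B_i|\le n^2 .
\end{equation}
Changing $|Z_j|$ alters $B_j^2$ by at most $n^4$, and each other $B_i^2$ by at most $2n^3$. It therefore alters $\Lambda$ by $O(1/n)$, and the Efron--Stein inequality gives $\Var\Lambda=O(1/n)$. The coefficients $\sqrt n\,b_k/N$ are $O(n^{-1/2})$, so the characteristic function of $\sqrt n\,r_S$ given $\pi$ is
\[
\prod_k\cos(t\sqrt n\,b_k/N)=\exp\bigl(-t^2\Lambda/2+O(1/n)\bigr).
\]
Taking expectations completes the proof.
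\end{proof}

\section{Main theorem}
\label{S:main}

Since the distortion is associated with bold observations taking extreme ranks, one might hope to reduce it by changing the weight that those ranks receive. This cannot be done. Put
\[
\alpha^*:=2\Phi\bigl(-z\sqrt{5/9}\bigr).
\]

\begin{theorem}\label{T:main}
Let $J$ be a score function and let $0<\alpha<1$.
\begin{itemize}
\item If $J$ is affine, so that the test is Spearman's, then $\alpha_n(J)\to\alpha^*$.
\item If $J$ is not affine, then $\liminf_n\alpha_n(J)>\alpha^*$.
\item If $J$ is not an odd function plus a constant, then $\alpha_n(J)\to1$.
\end{itemize}
These statements remain true if the supremum defining $\alpha_n(J)$ is restricted to Gaussian series for valley orders.
\end{theorem}

All valley orders have the same effect on Spearman's coefficient. They have different effects on the other statistics, and the proof tailors a valley order to $J$.

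Let $s:[0,1]\to[-1,1]$ be continuous. Set $d_1=0$ and choose $d_2,\ldots,d_n\in\{-1,+1\}$ successively so that
\begin{equation}\label{E:greedy}
\Bigl|\sum_{j\le k}\bigl(d_j-s(j/n)\bigr)\Bigr|\le1,\qquad 1\le k\le n.
\end{equation}
This is possible because any number in $[-2,2]$ can be moved into $[-1,1]$ by adding $+1$ or $-1$. Start from $\pi(1)=1+\#\{k:d_k=-1\}$. At step $k$, extend the current interval by one point, to the right if $d_k=+1$ and to the left if $d_k=-1$. We call the result the valley order \emph{steered by $s$}. Define
\[
c(v):=-\frac12\int_v^1s(t)\,dt,
\qquad
m(v):=c(v)+\frac{v\,s(v)}2=\frac{d}{dv}\bigl(v\,c(v)\bigr).
\]

For an odd score function $J$ and any Borel function $s$ with $|s|\le1$, define
\begin{align}
D(v)&:=\frac12\int_{(0,v)}s(t)\bigl(J(t)\,dt-t\,dJ(t)\bigr),\label{E:D}\\
F(s)&:=\int_0^1\Bigl(\frac{v^2J(v)^2}{4}+s(v)\,vJ(v)D(v)+D(v)^2\Bigr)dv.\label{E:F}
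\end{align}
These integrals converge absolutely, because
\begin{equation}\label{E:dom}
|D(v)|\le\frac12\int_{(0,v)}\bigl(J(t)\,dt+t\,dJ(t)\bigr)\le\frac{vJ(v)}2 .
\end{equation}
The following limit theorem is proved in Appendix~A.

\begin{proposition}\label{P:valley}
Let $J$ be a score function and let $s:[0,1]\to[-1,1]$ be continuous. Take the Gaussian series for the valley order steered by $s$, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] $T_J/n\to\frac12\int_0^1m(v)\bigl(J(v)+J(-v)\bigr)dv$ in probability.
\item[(ii)] If $J$ is odd, then $T_J/\sqrt n\to N(0,F(s))$ in distribution.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Suppose first that $J$ is affine. Then $T_J/(\tau_J\sqrt n)=(n-1)r_S/\sqrt n$. By Propositions~\ref{P:convex} and~\ref{P:clt}, every sequence of symmetric series with $n\to\infty$ has a subsequence along which this converges to $N(0,\lambda)$ with $\lambda\le9/5$. Gaussian series for valley orders give $\lambda=9/5$. This proves the first statement.

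Suppose next that $J(v)+J(-v)$ is not almost everywhere constant on $(0,1)$. Then there is a smooth function $h$, with compact support in $(0,1)$, such that
\[
\int_0^1h'(v)\bigl(J(v)+J(-v)\bigr)dv\ne0.
\]
Put $s:=2(h(v)/v)'$, scaling $h$ so that $|s|\le1$. Then $m=h'$. By Proposition~\ref{P:valley}(i), $T_J/n$ has a nonzero limit, so the rejection probability tends to $1$.

In the remaining case we may subtract a constant from $J$ to make it odd, by our convention at jumps. This changes neither $T_J$ nor $\tau_J$. Now $J\ge0$ on $(0,1)$ and $\tau_J^2=\frac1{12}\int_0^1J^2$. Assume that $J$ is not linear. By Proposition~\ref{P:valley}(ii), it suffices to find a continuous $s$ with $|s|\le1$ and $F(s)>\frac95\tau_J^2$.

For $0\le v<1$, define
\begin{equation}\label{E:steer}
K(v):=\Bigl(\frac25\int_v^1t(1-t^2)J(t)^2\,dt\Bigr)^{1/2},
\qquad
s(v):=\frac{(1-v^2)J(v)}{5K(v)} .
\end{equation}
Here $K(v)>0$, since $J$ is positive near $1$. Because $J$ is nondecreasing,
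\[
K(v)^2\ge\frac25J(v)^2\int_v^1t(1-t^2)\,dt=\frac{(1-v^2)^2J(v)^2}{10}.
\]
Thus $0\le s\le\sqrt{2/5}<1$. Differentiating $K^2$ shows that $-K'(v)=s(v)\,vJ(v)$ almost everywhere, and so $K(t)=\int_t^1s(v)\,vJ(v)\,dv$. By Fubini's theorem, which \eqref{E:dom} justifies,
\begin{align*}
\int_0^1s(v)\,vJ(v)D(v)\,dv
&=\frac12\int_{(0,1)}s(t)K(t)\bigl(J(t)\,dt-t\,dJ(t)\bigr)\\
&=\frac1{10}\int_{(0,1)}(1-t^2)J(t)\bigl(J(t)\,dt-t\,dJ(t)\bigr).
\end{align*}
The convention at jumps gives $d(J^2)=2J\,dJ$. Also, $(1-t)J(t)^2\le\int_t^1J^2\to0$ as $t\to1$. Integration by parts therefore has no boundary terms, and
\[
\int_{(0,1)}t(1-t^2)J(t)\,dJ(t)=-\frac12\int_0^1(1-3t^2)J(t)^2\,dt.
\]
It follows that
\[
\int_0^1s(v)\,vJ(v)D(v)\,dv=\int_0^1\Bigl(\frac3{20}-\frac{v^2}{4}\Bigr)J(v)^2\,dv .
\]
Substituting in \eqref{E:F}, we obtain
\begin{equation}\label{E:key}
F(s)=\frac95\,\tau_J^2+\int_0^1D(v)^2\,dv .
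\end{equation}

Suppose the last integral were zero. Then the left-continuous function $D$ would vanish identically. By \eqref{E:D} and \eqref{E:steer}, so would the measure $J(t)(J(t)\,dt-t\,dJ(t))$ on $(0,1)$. That measure equals $-\frac12t^3\,d(J(t)^2/t^2)$, so $J$ would be linear. Hence $F(s)>\frac95\tau_J^2$.

The function $s$ need not be continuous. By Lusin's theorem there are continuous functions $s_\ell:[0,1]\to[-1,1]$ that converge to $s$ almost everywhere for the $\sigma$-finite measure $dt+dJ(t)$ on $(0,1)$. By \eqref{E:dom} and dominated convergence, $F(s_\ell)\to F(s)$. Any $s_\ell$ with $\ell$ large has the required property.
\end{proof}

\begin{remark}
If $J$ is linear, then $D=0$ and $F(s)=\frac95\tau_J^2$ for every $s$, in agreement with Section~\ref{S:spearman}. For other odd scores the cross term in \eqref{E:F} can be steered. The choice \eqref{E:steer} uses it to turn the weight $v^2/4$ into a constant, leaving a square that measures the departure of $J$ from linearity.
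\end{remark}

\section{Stochastically ordered variables}
\label{S:ordered}

Ordered series already attain the largest inflation for Spearman's coefficient. The ordering does restrict how far the variance can fall, but it does not prevent a fall below the nominal value. Put
\[
\lambda_0:=63-216\log(4/3)=0.8606\ldots
\]

\begin{theorem}\label{T:range}
As $n\to\infty$, the possible limit distributions of $\sqrt n\,r_S$ are exactly the distributions $N(0,\lambda)$ with
\begin{itemize}
\item $3/10\le\lambda\le9/5$, for symmetric series;
\item $\lambda_0\le\lambda\le9/5$, for ordered symmetric series.
\end{itemize}
\end{theorem}

\begin{proof}
By Propositions~\ref{P:convex} and~\ref{P:clt}, it suffices to find the possible limits of $\lambda_n$, and the largest is $9/5$ in both classes. Both classes are closed under mixing the marginal distributions of two series with a common weight, and $\lambda_n$ is a polynomial in that weight. The possible limits thus form an interval, and only the lower endpoints remain to be found.

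For a set $A$ of indices let $G(A):=\sum_{\{i,j\}\subseteq A}(i-j)^2$, and put $G_k:=G(\{\pi(1),\ldots,\pi(k)\})$. With $x_j:=\pi(k)-\pi(j)$, we have
\[
G_k-G_{k-1}=\sum_{j<k}x_j^2,
\qquad
G_{k-1}=(k-1)\sum_{j<k}x_j^2-b_k^2 .
\]
Hence $b_k^2=(k-1)G_k-kG_{k-1}$, which is Helmert's updating formula for a sum of squares. Summing gives $\sum_kb_k^2=(n-1)G_n-2\sum_{k<n}G_k$. Since $G_n=n^2(n^2-1)/12$,
\begin{equation}\label{E:helmert}
\Lambda=3-\frac{72}{n^5}\sum_{k<n}G_k+O(1/n).
\end{equation}

For $k<n$, choose $t_k$ so that $\sum_i\bP\{|Z_i|\le t_k\}=k$. Let $w_k$ be the step function equal to $\bP\{|Z_i|\le t_k\}$ on $(\frac{i-1}n,\frac in]$, so that $\int_0^1w_k=k/n$. For $w:[0,1]\to[0,1]$, put
\[
\Psi(w):=\frac12\int_0^1\!\!\int_0^1(x-y)^2w(x)w(y)\,dx\,dy.
\]
The sets $\{i:|Z_i|\le t_k\}$ and $\{\pi(1),\ldots,\pi(k)\}$ are nested, and the expected absolute difference of their sizes is at most $\sqrt n$. Adding one index changes $G$ by at most $n^3$. By independence, then, $\bE G_k/n^4=\Psi(w_k)+O(n^{-1/2})$. Uniformly over symmetric series,
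\begin{equation}\label{E:lambda}
\lambda_n=3-\frac{72}{n}\sum_{k<n}\Psi(w_k)+O(n^{-1/2}).
\end{equation}

If $\int_0^1w=v$, then
\[
\Psi(w)\le v\int_0^1\Bigl(x-\frac12\Bigr)^2w(x)\,dx\le\frac{v\,(1-(1-v)^3)}{12},
\]
with equality for the indicator of $[0,v/2]\cup[1-v/2,1]$. Therefore
\[
\liminf_n\lambda_n\ge3-6\int_0^1v\bigl(1-(1-v)^3\bigr)dv=\frac3{10}.
\]
By \eqref{E:helmert}, the Gaussian series for $\pi=(1,n,2,n-1,\ldots)$ attains this limit.

For an ordered series, each $w_k$ is monotone. We claim that if $w$ is monotone and $\int_0^1w=v$, then
\begin{equation}\label{E:monotone}
\Psi(w)\le\frac{v^2}{3(3+v)} .
\end{equation}
By reflection we may assume that $w(x)=\bP\{Y>x\}$ almost everywhere, for a random variable $Y\in[0,1]$ with mean $v$. Write $\mu_j:=\bE Y^j$, so that $\Psi(w)=v\mu_3/3-\mu_2^2/4$. Let $a:=v/(3+v)$. From $(Y-a)^2(1-Y)\ge0$ we get
\[
\mu_3\le(1+2a)\mu_2-(2a+a^2)v+a^2.
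\]
Inserting this and maximizing over $\mu_2$ gives
\[
\Psi(w)\le\frac{v^2(1+2a)^2}{9}+\frac v3\bigl(a^2-(2a+a^2)v\bigr)=\frac{v^2}{3(3+v)},
\]
as claimed. Equality holds when $Y=1$ with probability $v(2+v)/3$ and $Y=a$ otherwise. Indeed, this $Y$ has mean $v$, and its second moment is the maximizing value $2v(1+2a)/3$. By \eqref{E:lambda} and \eqref{E:monotone},
\[
\liminf_n\lambda_n\ge3-24\int_0^1\frac{v^2}{3+v}\,dv=\lambda_0 .
\]

One ordered series achieves the equality cases for all $v$ at once. Take independent random variables $U_i$ and $V_i$ on $[0,1]$, with $U_i$ uniform and $\bP\{V_i\le t\}=t(2+t)/3$. Attach independent fair signs to
\[
|Z_i|:=\min\Bigl\{V_i,\ \frac{3(n-i)}{i}\Bigr\}+\frac{U_i}{n}.
\]
Let $0<t<1$ and $1-i/n\to x$. Then $\bP\{|Z_i|\le t\}$ tends to $1$ if $x<t/(3+t)$, and to $t(2+t)/3$ if $x>t/(3+t)$. As a function of $x$, this is the extremal function in \eqref{E:monotone} with integral $t$. Thus, if $k/n\to v\in(0,1)$, then $t_k\to v$ and $\Psi(w_k)\to v^2/(3(3+v))$. Bounded convergence in \eqref{E:lambda} gives $\lambda_n\to\lambda_0$.
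\end{proof}

\begin{remark}
For ordered series, the limiting level of a nominal $5\%$ test can be anything from about $3.5\%$ to about $14.4\%$. The expectation in \cite{ERS} that ordered dispersion makes $r_S$ more extreme is therefore not always borne out.
\end{remark}

\section{Applications}
\label{S:applications}

\subsection{Three familiar competitors}

For the median test, $J=\sgn$. Taking $s=-1$, which gives an ordered series, we find $D(v)=-v/2$ and $F(s)=1/3=4\tau_J^2$.

For the normal scores test, $J(x)=\Phi^{-1}((1+x)/2)$. Take $s=0$, so that $D=0$. Let $Y$ be standard Gaussian with density $\phi$, and let $g:=(2\Phi-1)^2$. Integration by parts gives
\[
\frac{F(0)}{\tau_J^2}=3\,\bE[Y^2g(Y)]=3\,\bE[g(Y)+g''(Y)]=1+12\int_{\bR}\phi^3\approx2.10 .
\]

Kendall's statistic is not of the form $T_J$, but the argument for \eqref{E:signs} gives
\[
\sum_{i<j}\sgn(Z_j-Z_i)=\sum_k\epsilon_k\sum_{j<k}\sgn\bigl(\pi(k)-\pi(j)\bigr).
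\]
The coefficient of $\epsilon_k$ has absolute value at most $k-1$, with equality for valley orders. The largest conditional variance is thus asymptotic to $n^3/3$, against a nominal $n^3/9$. The central limit theorem applies conditionally on $\pi$, as before. So Kendall's and Spearman's tests, which are asymptotically equivalent for exchangeable data, differ markedly here.

\begin{center}
\begin{tabular}{l|c|c}
Test & Worst variance ratio & Worst level at nominal $5\%$\\
\hline
Spearman & $9/5$ & $14.4\%$\\
Normal scores & at least $2.10$ & at least $17.6\%$\\
Kendall & $3$ & $25.8\%$\\
Median & at least $4$ & at least $32.7\%$
\end{tabular}
\end{center}

\noindent All entries refer to symmetric series as $n\to\infty$.

\subsection{Very small $p$-values}

Proposition~\ref{P:convex} and the inequality $\cosh x\le e^{x^2/2}$ give $\bE e^{\theta r_S}\le\exp(\theta^2\Var r^*/2)$. Since $\Var r^*\le9/(5(n-1))$, every symmetric series with $n\ge2$ satisfies
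\[
\bP\{\sqrt{n-1}\,|r_S|\ge x\}\le2e^{-5x^2/18},\qquad x>0.
\]
Theorem~\ref{T:range} shows that $5/18$ cannot be increased, even for ordered series. The usual Gaussian approximation reports $p=2\Phi(-x)$, and the bound is $p^{5/9+o(1)}$ as $p\to0$. To allow for arbitrary heteroscedasticity in a symmetric series, a very small $p$-value of this kind should therefore be raised to about the power $5/9$.

\section{Discussion and Conclusions}

For independent, continuous observations symmetric about a common point, we have found the exact asymptotic range of the distortion of Spearman's test, both in general and under the ordering hypothesis of \cite{ERS}. The distortion can be substantial. Even so, among the tests based on $T_J$ with permutation critical values, Spearman's alone has the smallest worst-case level.

Several questions remain. The examples in Theorem~\ref{T:main} have variances that fall and then rise, and we do not know which score function is best against ordered series only. We have kept the weights $u_i$ linear in time, and one could also optimize over them. Finally, convex order does not imply an ordering of tail probabilities, so the exact worst level for a fixed $n$ is still unknown.

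\section*{Appendix A. Rank statistics for valley orders}

We prove Proposition~\ref{P:valley}. The plan of linearizing and then truncating the scores follows \cite{Haj,DH}, but \eqref{E:rank} permits a direct argument. The Gaussian series has the prescribed magnitude order with probability at least $1-1/n$. We may therefore regard $\pi$ as fixed and only the signs as random.

Write $y_k:=u_{\pi(k)}$ and $H^*:=\max_k|H_k|$. Doob's inequality gives $\bE(H^*)^2\le4n$. The midpoint of $\{y_1,\ldots,y_k\}$ moves by $d_k/(2n)$ at step $k$ and ends at $0$. The point $y_k$ lies at signed distance $d_k(k-1)/(2n)$ from that midpoint. By \eqref{E:greedy}, uniformly in $k$,
\begin{equation}\label{E:y}
y_k=c(k/n)+\frac{d_k\,k}{2n}+o(1).\tag{A.1}
\end{equation}
If $g$ has bounded variation on $[0,1]$, then \eqref{E:greedy} and summation by parts give
\begin{equation}\label{E:avg}
\sum_{k\in I}\bigl(d_k-s(k/n)\bigr)g(k/n)=O(1),\tag{A.2}
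\end{equation}
uniformly over intervals $I$ of indices.

\medskip\noindent\emph{The law of large numbers.}
Let $g$ be smooth on $[-1,1]$, and define $T_g$ in the same way as $T_J$. By \eqref{E:rank},
\[
\frac{T_g}n=\frac1n\sum_ky_k\,g(\epsilon_kk/n)+O\Bigl(\frac{H^*+1}{n}\Bigr).
\]
The first term on the right has variance $O(1/n)$. By \eqref{E:y} and \eqref{E:avg}, its mean tends to $\frac12\int_0^1m(v)(g(v)+g(-v))\,dv$. For a score function $J$,
\[
\frac{|T_J-T_g|}{n}\le\frac1n\sum_i|J-g|\Bigl(\frac{X_i}{n+1}\Bigr)\longrightarrow\frac12\int_{-1}^1|J-g|.
\]
These Riemann sums are nonrandom, and they converge because $J$ is monotone and integrable. Approximating $J$ in $L^1$ proves (i).

\medskip\noindent\emph{Step scores.}
For $0\le t<1$, let
\[
J_t(x):=\tfrac12\bigl(\sgn(x-t)+\sgn(x+t)\bigr),
\qquad
L_t:=\sum_{k>tn}\bigl(y_k-m(t)\bigr)\epsilon_k .
\]
We claim that
\begin{equation}\label{E:lin}
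\sup_{0\le t<1}\bE|T_{J_t}-L_t|=o(\sqrt n).\tag{A.3}
\end{equation}
Put $f(x):=J_t(x/(n+1))$ and
\begin{align*}
P_k&:=\tfrac12\bigl(f(k-1+H_k)+f(k-1-H_k)\bigr),\\
Q_k&:=\tfrac12\bigl(f(k-1+H_k)-f(k-1-H_k)\bigr).
\end{align*}
Since $f$ is odd, $f(X_{\pi(k)})=\epsilon_kP_k-Q_k$ and $\sum_kf(X_{\pi(k)})=0$. Outside the window $W:=\{k:|k-tn|\le H^*+2\}$ we have $P_k=\mathbf 1\{k>tn\}$ and $Q_k=0$. Hence
\[
T_{J_t}-L_t=\sum_k\bigl(y_k-m(t)\bigr)\bigl(P_k-\mathbf 1\{k>tn\}\bigr)\epsilon_k
-\sum_{k\in W}\bigl(y_k-m(t)\bigr)Q_k .
\]
The terms of the first sum are orthogonal, because $P_k$ depends only on $\epsilon_{k+1},\ldots,\epsilon_n$. They are bounded and vanish outside $W$. That sum therefore has second moment $O(\bE|W|)=O(\sqrt n)$.

For the second sum, note that both sequences $k-1\pm H_k$ are nondecreasing in $k$. Thus $|Q_k|\le1$ and $(Q_k)$ has total variation at most $2$. Let $\omega$ be the modulus of continuity of $m$. By summation by parts, \eqref{E:y} and \eqref{E:avg}, the absolute value of the second sum is at most
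\[
3\max_{I\subseteq W}\Bigl|\sum_{k\in I}\bigl(y_k-m(t)\bigr)\Bigr|
\le O(1)+3|W|\Bigl(o(1)+\omega\Bigl(\frac{H^*+2}{n}\Bigr)\Bigr).
\]
Here $I$ ranges over intervals, and the $O(1)$ and $o(1)$ terms are nonrandom and independent of $t$. Since $|W|\le2H^*+5$, the Cauchy--Schwarz inequality shows that the expectation is $o(\sqrt n)$. This proves \eqref{E:lin}.

\medskip\noindent\emph{Bounded scores.}
An odd score function can be written as $J=\int_{[0,1)}J_t\,\nu(dt)$, where $\nu([0,v])=J(v+)$. If $J$ is bounded, then $\nu$ is finite, and integrating \eqref{E:lin} gives
\[
\bE\Bigl|T_J-\sum_kA_k\epsilon_k\Bigr|=o(\sqrt n),
\qquad
A_k:=\int_{[0,k/n)}\bigl(y_k-m(t)\bigr)\nu(dt).
\]
We have $c(v)-m(t)=\frac12\int_t^vs-\frac12ts(t)$, so Fubini's theorem gives $\int_{[0,v)}(c(v)-m(t))\,\nu(dt)=D(v)$. By \eqref{E:y}, with $v=k/n$,
\[
A_k=\tfrac12d_k\,vJ(v-)+D(v)+o(1)
\]
uniformly in $k$. The functions $J$ and $D$ have bounded variation, and $d_k^2=1$ for $k\ge2$. So \eqref{E:avg} gives $n^{-1}\sum_kA_k^2\to F(s)$. The $A_k$ are uniformly bounded, and the central limit theorem proves (ii) for bounded $J$.

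\medskip\noindent\emph{Unbounded scores.}
We use a version of H\'ajek's variance inequality: for nondecreasing $g$,
\begin{equation}\label{E:var}
\Var T_g\le\sum_ig\Bigl(\frac{X_i}{n+1}\Bigr)^2,\tag{A.4}
\end{equation}
where the right side is nonrandom. To prove it, observe that $\pi(1),\ldots,\pi(k)$ occupy a block of consecutive ranks determined by $\epsilon_{k+1},\ldots,\epsilon_n$. Let $a_k^-$ and $a_k^+$ be the scores of the lowest and highest ranks in the block. Changing $\epsilon_k$ from $-1$ to $+1$ raises the score of $\pi(k)$ from $a_k^-$ to $a_k^+$. It lowers the other scores in the block by nonnegative amounts whose total is $a_k^+-a_k^-$. Since $|u_i-u_j|\le1$, it changes $T_g$ by at most $a_k^+-a_k^-$. The Efron--Stein inequality gives
\[
\Var T_g\le\frac14\sum_k\bE(a_k^+-a_k^-)^2\le\frac12\sum_k\bE\bigl[(a_k^+)^2+(a_k^-)^2\bigr],
\]
and the last expression is the right side of \eqref{E:var}.

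Now let $J^\delta:=\int_{[0,1-\delta]}J_t\,\nu(dt)$. The function $J-J^\delta$ is odd and nondecreasing, so $T_J-T_{J^\delta}$ has mean zero. By \eqref{E:var},
\[
\limsup_n\frac1n\,\bE(T_J-T_{J^\delta})^2\le\int_{1-\delta}^1J^2,
\]
which tends to $0$ with $\delta$. By \eqref{E:dom} and dominated convergence, the value of \eqref{E:F} for $J^\delta$ tends to its value for $J$. Thus (ii) follows from the bounded case. \qed

\section*{Appendix B. Avoiding the distortion}

Theorem~\ref{T:main} concerns the statistics $T_J$ with their permutation critical values. The familiar remedy in other problems is to estimate the variance; see \cite{FP} for two samples and \cite{rob} for Spearman's coefficient with independent, identically distributed pairs. Formula \eqref{E:B} suggests an estimate for the present problem. It uses only the ranks, so the center of symmetry need not be known. Put
\[
\widehat B_i:=\sum_j(i-j)\mathbf 1\{|X_j|<|X_i|\},
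\qquad
\widehat\Lambda:=\frac n{N^2}\sum_i\widehat B_i^2 .
\]
We claim that $r_S\sqrt{n/\widehat\Lambda}$ converges in distribution to $N(0,1)$ along every sequence of symmetric series with $n\to\infty$. The statistic may be defined arbitrarily when $\widehat\Lambda=0$.

By \eqref{E:rank}, $|X_{\pi(k)}|$ is within $H^*$ of $k-1$. The indicators in $\widehat B_i$ and $B_i$ therefore agree unless the positions of $i$ and $j$ in the magnitude order differ by at most $2H^*$. Hence $|\widehat B_i-B_i|\le4nH^*$, and $\widehat\Lambda-\Lambda=O(H^*/n)$ tends to $0$ in probability. Every subsequence has a further subsequence along which $\lambda_n$ converges, and the limit is at least $3/10$ by Theorem~\ref{T:range}. Proposition~\ref{P:clt} and Slutsky's theorem now prove the claim.

\end{document}
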